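# Exact approximation rates for linear readouts of expand-and-sparsify representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expand-and-sparsify representation projects a unit vector in $\mathbb R^d$ onto $m$ random directions and records which $k$ projections are largest. The density estimator of Sinha and Tosh (2026) is a linear function of this binary code. We ask how accurate any linear function of the code can be. For $d\ge4$ and every sufficiently smooth nonconstant target, we show that the best $\ell_\infty$ error is $(m^2k^{d-2})^{-1/(2d-2)}$, up to logarithmic factors. The lower bound holds for arbitrary weights and all $k\le m^{1-\gamma}$, where $\gamma>0$ is fixed. The upper bound holds for all $k\le\sqrt m$, and for all but a vanishing fraction of the remaining $k$. Thus the error decreases polynomially in the number of active units, whereas the known bound $(k/m)^{1/(d-1)}$ increases with it. As a consequence, we determine the widths and sparsities at which a linear readout can estimate a smooth density at the minimax rate.

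## 1 Introduction

In the fruit fly, an odor activates about a hundred of some two thousand randomly wired cells, and downstream neurons read this pattern through weighted sums. The expand-and-sparsify representation models such circuits by $m$ random projections, of which the $k$ largest fire (Dasgupta and Tosh, 2020).

The approximation theory of this model does not explain why many units should fire at once. Dasgupta and Tosh (2020) approximate Lipschitz functions with error $O(((k+\log m)/m)^{1/(d-1)})$, which is smallest for the sparsest codes. Sinha and Tosh (2026) construct a minimax density estimator that is linear in the code. Their $k$ is large, but its role is to smooth the sample and to equalize the volumes of the units' response regions. Both papers analyze one particular choice of weights.

We ask what the best choice of weights achieves. This error is a floor for every linear estimator built on the code, whatever the learning rule and sample size. For smooth nonconstant targets, the answer is
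$$\tilde\Theta\Big(m^{-\frac1{d-1}}\,k^{-\frac{d-2}{2(d-1)}}\Big).\tag{1}$$
At $k=1$ this is $m^{-1/(d-1)}$. At $k=\sqrt m$ it is below $m^{-1/4}$ in every dimension.

Our contributions are the following.

- We construct weights that attain (1), using the standard code with i.i.d. uniform unit rows (Theorem 5.4).
- We prove that no weights do better, for any individual nonconstant smooth target (Theorem 5.6).
- We deduce a necessary and sufficient condition on $(m,k)$ for minimax density estimation by a linear readout (Corollary 6.1).

Section 2 reviews related work and Section 3 fixes notation. Section 4 defines the problem, Section 5 states the rates, and Section 6 applies them to density estimation. Section 7 lists limitations. Complete proofs are in the supplementary material.

## 2 Related work

**Expand-and-sparsify representations.** The closest results are those of Dasgupta and Tosh (2020). Besides the upper bound above, they prove a lower bound of order $m^{-1/(d-1)}/\log m$ for $k=1$ and one specific target. We know of no earlier matching bounds when $k$ grows polynomially. Asghari et al. (2026) observe experimentally that very sparse learned codes lose accuracy. Xie et al. (2023) find that denser threshold codes favor smooth tasks, by studying generalization through the limiting kernel.

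**Shallow networks with a fixed hidden layer.** Networks of $m$ threshold units with free biases approximate smooth functions of $D$ variables at rate $m^{-1/2-1/(2D)}$ (Makovoz, 1996). Liu et al. (2025) obtain such rates with fixed hidden parameters. Mao and Xu (2025) prove a matching saturation theorem when those parameters are well separated. We borrow their idea that high frequencies reveal the weights. Their bound deteriorates with the minimum separation, which is small for i.i.d. rows. Also, winner-take-all units share a random threshold that depends on the input.

**Averages over caps.** We discretize integrals by a variant of the jittered sampling used for cap discrepancy (Beck, 1984). Averaging over caps of a single radius nearly annihilates certain frequencies. This obstacle is familiar from single-radius discrepancy (Bilyk et al., 2023) and boxcar deconvolution (Johnstone and Raimondo, 2004). We also use a quantile expansion in the style of Bahadur (1966), and an uncertainty principle for random supports in the spirit of Candès et al. (2006).

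## 3 Notations

Fix $d\ge4$ and put $D=d-1$. Let $\nu$ be the uniform probability measure on $\mathcal S^{d-1}$, $\rho$ the geodesic distance, and $B(x,t)$ the closed geodesic cap. A *shell* is a difference of concentric caps. Function norms refer to $\nu$, and we identify a function $g$ with the measure $g\nu$. For $b\in\mathbb R^m$, let $\|b\|^2=\frac1m\sum_jb_j^2$.

Define $r$ by $\nu(B(x,r))=k/m$, and set
$$p=k/m,\qquad N=m^{1/D},\qquad \sigma=k^{-d/(2D)},\qquad L=\log m.$$
Then $Nr\asymp k^{1/D}$, and the rate in (1) is of order $r\sigma$.

Let $P_\ell$ project onto the spherical harmonics of degree $\ell$, a space of dimension $d_\ell\asymp(1+\ell)^{D-1}$. The operators $A_t$ and $S_t$ average over $B(x,t)$ and over its boundary. They act on degree $\ell$ by scalars $a_\ell(t)$ and $s_\ell(t)$. We omit $t$ when $t=r$, and write $e_\ell=(1+\ell r)^{-d/2}$.

The symbol $\lesssim$ hides constants depending on $d$, the target and its smoothness. The symbols $\lessapprox$, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ also hide powers of $L$. *With high probability* means with probability tending to one as $m\to\infty$, uniformly in $k$.

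## 4 Expand-and-sparsify readouts

Draw rows $\theta_1,\dots,\theta_m$ i.i.d. from $\nu$. Set $h_j(x)=1$ if $\langle\theta_j,x\rangle$ is among the $k$ largest projections of $x$, and $h_j(x)=0$ otherwise. Equivalently, $h_j(x)=1$ when $\theta_j\in B(x,R(x))$, where $R(x)$ is the distance to the $k$th nearest row. We ignore the null set of ties. A *linear readout* and the best error are
$$F_w(x)=\frac1k\sum_{j=1}^mw_jh_j(x),\qquad \mathcal E_{m,k}(f)=\min_{w\in\mathbb R^m}\|F_w-f\|_\infty .$$
The estimator of Sinha and Tosh (2026) takes $w_j$ proportional to the number of samples that activate unit $j$.

Write $\mu_w=\frac1m\sum_jw_j\delta_{\theta_j}$ and $T\mu(x)=\mu(B(x,R(x)))/p$, so that $F_w=T\mu_w$. Let $\nu_m$ be the empirical measure of the rows, and put
$$W=\nu_m-\nu,\qquad Z=AW.$$
Thus $Z(x)$ is the relative excess of rows in $B(x,r)$.

For comparison, we first record what an unrestricted function of the code can do.

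**Lemma 4.1.** *Let $f\in C^1$ be nonconstant and $k\le m/L$. With high probability, the best $\ell_\infty$ error of an arbitrary function of $h(x)$ is $\tilde\Theta(r/k)=\tilde\Theta\big(m^{-\frac1{d-1}}k^{-\frac{d-2}{d-1}}\big)$.*

So (1) says that a linear readout realizes exactly the square root of the gain in resolution that $k$ active units provide.

## 5 Approximation rates

### 5.1 Upper bounds on approximation rates

We start with weights sampled from a function $g$. Define
$$K_g\mu=A(g\mu)-(Sg)\,A\mu .$$

**Lemma 5.1.** *Let $L^2\le k\le m/L$, let $g$ be a deterministic $O(1)$-Lipschitz function, and set $w_j=g(\theta_j)$. With high probability,*
$$\|F_w-Ag-K_gW\|_\infty\lessapprox rk^{-3/4}.$$

The noise $K_gW$ has size about $rk^{-1/2}$, which exceeds $r\sigma$. To cancel it we must invert $A$, and some eigenvalues of $A$ are close to zero.

**Definition 5.2.** A degree $\ell\ge1$ is *resonant* if $\ell>N$ or $|a_\ell|<(\ell/N)e_\ell$. Given $m$, the sparsity $k$ is *regular* if $\sum_{\ell\text{ resonant}}\ell^{-2}\le L^2/N$.

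Regularity depends only on $(d,m,k)$.

**Lemma 5.3.** *For large $m$, every $k\le\sqrt m$ is regular. If $\sqrt m\le K\le m/(2L)$, all but an $O(1/L)$ fraction of the integers in $[K,2K]$ are regular.*

**Theorem 5.4.** *Fix $\gamma\in(0,1/2]$ and $f\in C^\beta$ with $\beta\ge1+d/\gamma$. Let $k\le m^{1-\gamma}$ be regular. With high probability there are weights $w_j=f(\theta_j)+\tilde O(r)$ such that*
$$\|F_w-f\|_\infty\lessapprox m^{-\frac1{d-1}}\,k^{-\frac{d-2}{2(d-1)}}.$$

*Proof sketch.* Choose $g$ with $Ag\approx f$. Partition the sphere into small blocks. Up to $\tilde O(r\sigma)$, the noise $K_gW$ depends only on which block contains each row. Inverting $A$ on the nonresonant degrees writes this noise approximately as $A\psi$, with $\|\psi\|_\infty\lessapprox r$. The positions of the rows within their blocks are still random, and we use them to discretize $\psi$ with error $\tilde O(r\sigma)$. ∎

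### 5.2 Lower bounds on approximation rates

For the lower bound we need an expansion that holds for all weights at once.

**Lemma 5.5.** *Let $L^2\le k\le m/L$. With high probability, every $b\in\mathbb R^m$ satisfies*
$$\big\|F_b-A\mu_b+Z\cdot SP_{\le N}\mu_b\big\|_2\lessapprox k^{-3/4}\|b\|.$$

**Theorem 5.6.** *Let $f\in C^{d+1}$ be nonconstant. There is a constant $C$ such that, for $1\le k\le m/L^C$, with high probability*
$$\mathcal E_{m,k}(f)\ge L^{-C}\,m^{-\frac1{d-1}}\,k^{-\frac{d-2}{2(d-1)}}.$$

*Proof sketch.* When unit $j$ turns on at $x$, it displaces a unit whose weight has some local average $Q(x)$. On average the readout jumps by $(w_j-Q(x))/k$. At frequencies slightly above $N$, the jumps of separated units are nearly orthogonal. An accurate readout therefore needs $w_j\approx Q(x)$ along the whole boundary of unit $j$'s response region. This forces $Q$ to be nearly constant at scale $r$. But $Q$ must track $f$, which varies by order $r$ at that scale. An uncertainty principle controls clusters of close rows, whose weights may be large and cancel. ∎

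Together, Theorems 5.4 and 5.6 give (1).

## 6 Density estimation

For $C^\beta$ densities on $\mathcal S^{d-1}$, the minimax $\ell_\infty$ rate from $n$ samples is $n^{-\beta/(2\beta+d-1)}$ up to logarithmic factors, and a needlet estimator $\bar f_n$ attains it (Baldi et al., 2009).

**Corollary 6.1.** *Let $f$ be a nonuniform density, let $f$ and $k$ satisfy the hypotheses of Theorem 5.4, and suppose $\log m\asymp\log n$. A linear readout can estimate $f$ with $\ell_\infty$ error $\tilde O(n^{-\beta/(2\beta+d-1)})$, with high probability, if and only if*
$$m^2k^{d-2}=\tilde\Omega\Big(n^{\frac{2\beta(d-1)}{2\beta+d-1}}\Big).$$
*Necessity does not require $k$ to be regular.*

*Proof.* Every linear readout has error at least $\mathcal E_{m,k}(f)$. The linear readout closest to $\bar f_n$ in $\ell_\infty$ has error at most $2\|\bar f_n-f\|_\infty+\mathcal E_{m,k}(f)$. Apply Theorems 5.4 and 5.6. ∎

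## 7 Conclusions and limitations

The accuracy of the best linear readout of a smooth target is governed by the single quantity $m^2k^{d-2}$. Up to logarithms, multiplying the number of active units by $\lambda$ is worth as much as multiplying the width by $\lambda^{(d-2)/2}$.

The results are asymptotic in $m$ for fixed $d\ge4$. They do not cover $k$ proportional to $m$. We have not optimized the logarithms or the required smoothness, and the lower bound is specific to $\ell_\infty$. We do not know whether the rare irregular values of $k$ have a worse rate, or whether a local learning rule can find the weights of Theorem 5.4.

# Supplementary materials

## A Auxiliary estimates

### A.1 Multipliers

All radii below tend to zero. Let $V(t)=\nu(B(x,t))$. Polar coordinates and the divergence theorem give
$$(Va_\ell)'=V's_\ell,\qquad s_\ell'=-\ell(\ell+D-1)\,(V/V')\,a_\ell.\tag{2}$$
The function $s_\ell(t)$ is the Jacobi polynomial $P_\ell^{(D/2-1,D/2-1)}(\cos t)$, normalized to equal 1 at $t=0$. By (2), $a_\ell(t)$ is $1+O(t^2)$ times the normalized $P_{\ell-1}^{(D/2,D/2)}(\cos t)$.

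Let $\mathcal J_a(u)$ be the multiple of $u^{-a}J_a(u)$ that equals 1 at zero, where $J_a$ is the Bessel function. Put $\bar\ell=\ell+(D-1)/2$. Hilb's formula (Szegő, 1975, Theorem 8.21.12) yields, uniformly in $\ell$,
$$\begin{aligned}a_\ell(t)&=\mathcal J_{D/2}(\bar\ell t)+O\big(t^2(1+\ell t)^{-d/2}\big),\\ s_\ell(t)&=\mathcal J_{D/2-1}(\bar\ell t)+O\big(t^2(1+\ell t)^{1-d/2}\big).\end{aligned}\tag{3}$$

We use these standard facts for $u>0$.

- We have $|\mathcal J_a(u)|<1$ and $|\mathcal J_a(u)|+|\mathcal J_a'(u)|\lesssim(1+u)^{-a-1/2}$.
- The zeros of $\mathcal J_a$ are uniformly separated, and $(1+u)^{a+1/2}|\mathcal J_a(u)|$ is comparable to the distance from $u$ to the nearest zero.
- Within a small fixed distance of these zeros, $|\mathcal J_{a-1}(u)|\gtrsim u^{1/2-a}$.

With (2), (3) and $d\ge4$, they give
$$\begin{gathered}|a_\ell(t)|\lesssim(1+\ell t)^{-d/2},\qquad |s_\ell(t)|\lesssim(1+\ell t)^{1-d/2},\qquad |ts_\ell'(t)|\lesssim1,\\ 1-a_\ell(t)\asymp1-s_\ell(t)\asymp\min(1,\ell t)^2.\end{gathered}\tag{4}$$
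Fix $c_0\in(0,1)$ such that $a_\ell(t),s_\ell(t)\ge1/2$ whenever $\ell t\le c_0$.

If $|a_\ell|\le\tau e_\ell$, then $\bar\ell r$ lies within $O(\tau+r^2)$ of a zero of $\mathcal J_{D/2}$. Each zero accounts for $O(1+\tau/r)$ degrees, and no degree $\ell\le c_0/r$ qualifies unless $\tau\ge1/2$. Hence
$$\#\{1\le\ell\le M:|a_\ell|\le\tau e_\ell\}\lesssim M\tau+Mr\,\mathbf 1\{M>c_0/r\}.\tag{5}$$
Finally, for a uniformly random pair $x,y$ at distance $t$, (4) gives
$$\mathbb E|g(x)-g(y)|^2=2\langle g,(I-S_t)g\rangle\lesssim t^2\|\nabla g\|_2^2.\tag{6}$$

### A.2 Concentration

Consider a centered sum of independent terms, each bounded by $b$, with total variance at most $v$. Bernstein's inequality bounds it by $O(\sqrt{vL}+bL)$ outside an event of probability $m^{-C}$, for any fixed $C$.

We apply this to families indexed by boundedly many points and radii. Their members are products of indicators of caps or shells with functions that are $m^{O(1)}$-Lipschitz in the index. Take a union bound over a net of polynomial size, bracketing each cap between two caps of the net. The bound then holds simultaneously over the family. We call this the *uniform Bernstein bound*.

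In particular, with high probability,
$$|W(E)|\lesssim\sqrt{\nu(E)L/m}+L/m\tag{7}$$
for every cap or shell $E$, and every intersection or symmetric difference of two such sets. We work on this event. Such sets of mass $O(1/m)$ then contain $O(L)$ rows.

Let $k\ge L^2$. Since $\nu_m(B(x,R(x)))=p$, applying (7) to caps, and then to the shell between radii $r$ and $R(x)$, gives
$$\|Z\|_\infty\lessapprox k^{-1/2},\qquad |R(x)-r|\le\eta r,\qquad \frac{V(R(x))}p=1-Z(x)+\tilde O(k^{-3/4}),\tag{8}$$
where $\eta\asymp\sqrt{L/k}$. Also, for every $b\in\mathbb R^m$,
$$mt^D\|A_t\mu_b\|_2^2\lessapprox\|b\|^2\quad(t\le1/N),\qquad \|P_{\le M}\mu_b\|_2^2\lessapprox(M/N)^D\|b\|^2\quad(M\ge N).\tag{9}$$
The first bound is Cauchy–Schwarz over the $O(L)$ rows in a cap. The second follows from $\|P_{\le M}\mu_b\|_2\le2\|A_{c_0/M}\mu_b\|_2$.

## B Proofs from Section 4

### B.1 Proof of Lemma 4.1

Suppose $h(x)=h(x')$. If $k<L^2$, then $\rho(x,x')\le2\max R\lessapprox r/k$ by (7). Otherwise, $B(x,R(x))\,\triangle\,B(x',R(x'))$ contains no row, so its mass is $O(L/m)$. Its mass is also at least a constant times $r^{D-1}\min(\rho(x,x'),r)$. Again $\rho(x,x')\lessapprox r/k$. Evaluating $f$ at one representative of each code gives the upper bound.

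Now fix $x_0$ with $\nabla f(x_0)\ne0$. The masses of the caps around $x_0$ that reach its $k$th and $(k+1)$th nearest rows are uniform order statistics. With high probability they are at most $kL^{1/2}/m$ and differ by at least $1/(mL)$. The radii then differ by $\tilde\Omega(r/k)$. So the code is constant on a cap around $x_0$ of radius $\tilde\Omega(r/k)$, on which $f$ oscillates by $\tilde\Omega(r/k)$. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 5.1

Exactly $k$ units fire, so
$$F_w(x)-Sg(x)=\frac1p\int_{B(x,R(x))}\big(g-Sg(x)\big)\,d\nu_m.$$
With $r$ in place of $R(x)$, the right side equals $(Ag-Sg+K_gW)(x)$. The difference is an integral over a shell of mass $O(\eta p)$, on which the integrand is $O(r)$. Its $\nu$-part is $O(\eta^2r)$, because $|S_tg-Sg|\lesssim|t-r|$. Its $W$-part is $\tilde O(r\sqrt{\eta k}/k)=\tilde O(rk^{-3/4})$ by the uniform Bernstein bound. ∎

### C.2 Proof of Lemma 5.3

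Degrees above $N$ contribute $O(1/N)$ to the sum in Definition 5.2.

Let $k\le\sqrt m$, so that $r^2\lesssim1/N$. If $M>c_0/r$, then $r\lesssim M/N$. Thus (5) with $\tau=M/N$ shows that there are $O(M^2/N)$ resonant degrees up to any $M\le N$. Summing over dyadic $M$ bounds the sum by $O(L/N)$.

For the second claim, fix $\ell\le N$. We show that $\ell$ is resonant for an $O(\ell/N)$ fraction of $k\in[K,2K]$. We may assume that $\ell/N$ is below a small constant. Over this range of $k$, the quantities $p$, $r$ and $e_\ell$ change by bounded factors.

Resonance places $\bar\ell r$ in a short interval around one of $O(\ell r)$ zeros of $\mathcal J_{D/2}$. On each such interval, (2) and (3) give
$$\Big|\frac{d}{dp}(pa_\ell)\Big|=|s_\ell|\gtrsim\ell r\,e_\ell.$$
The resonant values of $p$ there span a length $O(p/(Nr))$, so they include $O(1+K/(Nr))$ values of $k$. Since $Nr\lesssim K$, the total is $O(K\ell/N)$.

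The sum in Definition 5.2 therefore has average $O(L/N)$ over $k\in[K,2K]$. Markov's inequality finishes the proof. ∎

### C.3 Proof of Theorem 5.4

If $k<L^3$, the weights $f(\theta_j)$ have error $O(\max R)\lessapprox r\sigma$. Assume $k\ge L^3$.

**Step 1: the first weights.** Put $g=\sum_{i\le c_0/r}g_i$, where $g_i=P_if/a_i$. Jackson's theorem gives $\|P_if\|_2\lesssim i^{-\beta}$, so $\|P_if\|_\infty\lesssim i^{(D-1)/2-\beta}$. Since $r^{d/(2\gamma)}\lesssim\sigma$,
$$\sum_{i\ge1}i^{1+D/2}\|g_i\|_\infty\lesssim1,\qquad \|Ag-f\|_\infty\lesssim r^{\beta-d/2}\lesssim r\sigma.\tag{10}$$
Hence $g$ is $O(1)$-Lipschitz and $\|g-f\|_\infty\lesssim r$. As $k^{-3/4}\le\sigma$, Lemma 5.1 gives
$$T(g\nu_m)=f+K_gW+\tilde O(r\sigma).\tag{11}$$

**Step 2: the spectrum of the noise.** For a bounded sequence $(c_\ell)$, let $\kappa_x$ be the integral kernel at $x$ of the operator $\sum_\ell c_\ell P_\ell K_g$. We claim
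$$\|\kappa_x\|_2^2\lesssim r^2\sum_\ell c_\ell^2e_\ell^2d_\ell,\qquad \|\kappa_x\|_\infty\lesssim r\sum_\ell|c_\ell|e_\ell d_\ell.\tag{12}$$
Let $\zeta_\ell$ be the reproducing kernel of degree $\ell$ at $x$, so that $\|\zeta_\ell\|_2^2=d_\ell$. Taking adjoints,
$$\kappa_x=\sum_{1\le i\le c_0/r}\ \sum_\ell c_\ell\,(a_\ell-s_iA)(g_i\zeta_\ell).$$
The product $g_i\zeta_\ell$ contains only degrees $\ell'$ with $|\ell'-\ell|\le i$. For these, (3) and (4) give $|a_\ell-s_ia_{\ell'}|\lesssim ire_\ell$. So $(a_\ell-s_iA)(g_i\zeta_\ell)$ has $L^2$ norm $O(ire_\ell d_\ell^{1/2}\|g_i\|_\infty)$.

For fixed $i$, each degree $\ell'$ occurs in at most $2i+1$ terms. With (10), this gives the first bound. The degrees in one term span a space of dimension $O(i^Dd_\ell)$, so its sup norm is $O(i^{D/2}d_\ell^{1/2})$ times its $L^2$ norm. This gives the second.

**Step 3: inverting the noise.** Partition the sphere into $\lceil m/L^2\rceil$ blocks of equal mass and diameter $O((L^2/m)^{1/D})$ (Leopardi, 2009). The *label* of a row is its block. Let $\bar W$ be the function equal to $W(E)/\nu(E)$ on each block $E$. With high probability $|\bar W|\le1/2$.

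Define a polynomial that depends only on the labels:
$$\psi=\sum_{\ell\text{ nonresonant}}a_\ell^{-1}P_\ell K_g\bar W.$$
For any kernel, $\langle\kappa_x,\bar W\rangle$ is the integral against $W$ of the blockwise average of $\kappa_x$. Averaging decreases both norms in (12). The uniform Bernstein bound therefore gives
$$|\langle\kappa_x,\bar W\rangle|\lessapprox m^{-1/2}\sup_x\|\kappa_x\|_2+m^{-1}\sup_x\|\kappa_x\|_\infty.$$
We use this three times, noting that $\sum_{\ell\le N}e_\ell d_\ell\lesssim m\sigma$, and that $e_\ell/|a_\ell|\lesssim Nr/(1+\ell r)$ for nonresonant $\ell$.

(a) Let $c_\ell$ be the indicator of resonance. By regularity,
$$\frac{\|\kappa_x\|_2^2}m\lesssim\frac{r^{2-d}}m\sum_{\ell\text{ resonant}}\ell^{-2}\lessapprox\frac{r^2}{kNr}\asymp r^2\sigma^2.$$
For the sup norm, write $\kappa_x$ as the kernel of $K_g$, which is $O(r/p)$, minus its nonresonant part, which is $O(rm\sigma)$. We obtain $\|K_g\bar W-A\psi\|_\infty\lessapprox r\sigma$.

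(b) Let $c_\ell=1/a_\ell$ on nonresonant degrees, and zero elsewhere. Both sums in (12) are $O(N^D)=O(m)$. Hence $\|\psi\|_\infty\lessapprox r$.

(c) Multiply the sequence in (b) by $s_\ell(t)$, where $t\in[r/2,2r]$. The two sums are now $O((Nr)^2r^{-D})$ and $O(Nr\cdot m\sigma)$. Hence $\sup_t\|S_t\psi\|_\infty\lessapprox rk^{-1/2+1/D}$. By (8) and $D\ge3$,
$$\|T\psi-A\psi\|_\infty\lessapprox rk^{-1+1/D}\le r\sigma.$$

Combining (a) and (c),
$$T\psi=K_g\bar W+\tilde O(r\sigma).\tag{13}$$

**Step 4: discretization.** Condition on the labels. The rows are now independent and uniform in their blocks. The boundary of a cap of radius at most $2r$ meets $\tilde O(k^{1-1/D})$ blocks.

First, $K_g(W-\bar W)(x)$ is $1/k$ times the centered sum of the variables $(g(\theta_j)-Sg(x))\mathbf 1_{B(x,r)}(\theta_j)$. A row in a boundary block contributes variance $O(r^2)$. Each of the $O(k)$ rows in interior blocks contributes $\tilde O(N^{-2})$. The total variance is $\tilde O(r^2k^{1-1/D})$, so
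$$K_gW=K_g\bar W+\tilde O(r\sigma).\tag{14}$$

Next, let $\pi$ permute the indices within each block cyclically, in increasing order. For $\theta_j$ in the block $E$, set
$$b_j=\frac{\nu(E)^{-1}\int_E\psi\,d\nu+\psi(\theta_j)-\psi(\theta_{\pi(j)})}{1+\bar W(\theta_j)}.$$
Then $|b_j|\lessapprox r$, the conditional mean of the measure $\mu_b$ is $\psi\nu$, and $\mu_b(E)=\int_E\psi\,d\nu$ exactly for each block.

For a fixed cap $B$ of radius at most $2r$, only boundary blocks contribute to $p^{-1}(\mu_b-\psi\nu)(B)$. Their contributions are independent, centered and $\tilde O(r/k)$. The sum is therefore $\tilde O(r\sigma)$, simultaneously over a net of caps of polynomial size. By (7), passing to an arbitrary cap costs $\tilde O(r/k)$. Thus
$$T\mu_b=T\psi+\tilde O(r\sigma).\tag{15}$$
By (11) and (13)–(15), the weights $w_j=g(\theta_j)-b_j$ satisfy the theorem. ∎

### C.4 Proof of Lemma 5.5

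Write $\mu_b=\mu_0+\mu_1$ with $\mu_0=P_{\le N}\mu_b$. By (9), $\|\mu_0\|_2\lessapprox\|b\|$.

**Low degrees.** We have $(T-A)\mu_0(x)=p^{-1}\int_r^{R(x)}S_t\mu_0(x)V'(t)\,dt$. By (8),
$$|(T-A)\mu_0+Z\,S\mu_0|\lessapprox k^{-3/4}|S\mu_0|+k^{-1/2}\int_{r-\eta r}^{r+\eta r}|\partial_tS_t\mu_0|\,dt.$$
By (4), the right side has $L^2$ norm $\tilde O(k^{-3/4}\|b\|)$.

**High degrees.** For an interval $I\subset[r-\eta r,r+\eta r]$ of length $ur$, let $A_I\mu(x)=p^{-1}\mu\{y:\rho(x,y)\in I\}$. By (2) and (4), its multiplier is $O\big((\ell r)^{1-d/2}\min(u,1/(\ell r))\big)$. Using (9) on dyadic ranges of degrees,
$$\|A_I\mu_1\|_2^2\lessapprox\frac{\|b\|^2}k\sum_{M=2^iN}Mr\,\min\Big(u,\frac1{Mr}\Big)^2\lesssim\frac{u\|b\|^2}k.$$

Bisect $[r-\eta r,r+\eta r]$ repeatedly until $u\asymp1/k$. At each of the $O(L)$ levels,
$$\Big\|\max_I|A_I\mu_1|\Big\|_2^2\le\sum_I\|A_I\mu_1\|_2^2\lessapprox\frac{\eta\|b\|^2}k.$$
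The interval between $r$ and $R(x)$ is a union of at most one interval from each level and part of one finest interval.

This last part contributes at most $\max_I(A_I|\mu_b|+A_I|\mu_0|)$, with $I$ ranging over the finest intervals. Each finest shell contains $O(L)$ rows, so Cauchy–Schwarz gives $\sum_I\|A_I|\mu_b|\|_2^2\lessapprox\eta\|b\|^2/k$. The same bound holds for $\mu_0$, since there are $O(\eta k)$ finest intervals and each $A_I$ has norm $O(1/k)$.

Altogether $\|(T-A)\mu_1\|_2\lessapprox k^{-3/4}\|b\|$. ∎

### C.5 Proof of Theorem 5.6

Let $\alpha=L^{-C_1}$, where $C_1\ge2$ is a large constant. In Steps 1–5, the powers of $L$ hidden by $\lessapprox$ do not depend on $C_1$. Put
$$\Lambda=\alpha^{-(d+1)},\qquad \delta=\Lambda^{-2}k^{-1/D},\qquad t_0=\delta r,\qquad \sigma_1=\sqrt{\delta/k}=\sigma/\Lambda,\qquad \varepsilon=\alpha^dr\sigma_1.$$
Taking $C$ large ensures $r\le\alpha$. If $k<\alpha^{-20d}$, Lemma 4.1 already proves the theorem, so assume $k\ge\alpha^{-20d}$.

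Suppose that $\|F_w-f\|_\infty\le\varepsilon$. We derive a contradiction on high-probability events that do not depend on $w$. Write
$$b_j=w_j-f(\theta_j),\qquad \mu=\mu_b,\qquad q=SP_{\le N}\mu,\qquad Q=Sf+q.$$

**Step 1: a crude bound on the weights.** Let $\rho(\theta_i,\theta_j)\le r/2$. For $x$ on the bisector of these two rows, count the other rows that are closer to $x$ than they are. By (7), the count is below $k-1$ at their midpoint and above $k$ at its antipode.

Almost surely, the hyperplanes at which the count changes cut the bisector in distinct great spheres. Along a generic path the count thus changes by one at a time. So it equals $k-1$ at some point with no other tie. On the two sides of the bisector near that point, the codes differ by swapping $i$ and $j$. Since $f$ is continuous, $|w_i-w_j|\le2k\varepsilon$.

Every cap of radius $r/10$ contains a row, so rows within distance $3r$ are joined by $O(1)$ such steps. Near $\theta_j$, the readout averages weights of rows within distance $3r$. Hence
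$$\max_j|b_j|\lesssim k\varepsilon.\tag{16}$$

**Step 2: measuring the weights.** Let $H_t=A_t^2$. The function $H_t\mu$ is supported on $\Omega_t=\bigcup_jB(\theta_j,2t)$. Define
$$X^2=\max_{t=2^{-i}t_0,\ i\ge0}\ \frac t{t_0}\,mt^D\|H_t\mu\|_2^2,\qquad Y=r+X.$$
The maximum exists by (9).

In each cap of radius $c_0/N$, the set $\Omega_{t_0}$ has relative mass $O(Lmt_0^D)$. By Cauchy–Schwarz, $\|P_{\le N}\mu\|_2\lesssim\|A_{c_0/N}H_{t_0}\mu\|_2\lessapprox X$. Since $|s_\ell|\lesssim(1+\ell r)^{-1}$,
$$\|q\|_2+r\|\nabla q\|_2+r\|\nabla Q\|_2\lessapprox Y.\tag{17}$$

Choose a dyadic scale $t_*\asymp\alpha^{-2}k^{-1/2}r$. Our lower bound on $k$ gives $t_*\le t_0$. Rows with no other row within $4t_*$ contribute $O(mt_*^D\|H_{t_*}\mu\|_2^2)=O(X^2t_0/t_*)$ to $\|b\|^2$. By Markov's inequality, with high probability the remaining rows form a fraction at most $Lmt_*^D$. We bound their weights by (16). Since $D\ge3$,
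$$k^{-3/2}\|b\|^2\lessapprox\alpha^2\sigma_1^2X^2+\alpha^{-2D}k^{(3-D)/2}\varepsilon^2\lesssim(\alpha\sigma_1Y)^2.\tag{18}$$

Define the linearized residual
$$G=A\mu_w-QZ-f=A\mu-qZ+K_fW+(Af-f).\tag{19}$$
Lemmas 5.1 and 5.5, together with (18) and $k^{-3/4}\le\alpha\sigma_1$, give
$$\|G\|_2\lessapprox\alpha\sigma_1Y.\tag{20}$$

**Step 3: an uncertainty principle.** Let $\Delta=(I-A_{t_0})^d$. We claim
$$\sigma_1X\lessapprox\|\Delta A\mu\|_2+\|b\|/k.\tag{21}$$
Let $t$ attain the maximum defining $X$. If $t<r/k$, the claim follows from (9). Assume $t\ge r/k$.

Fix a large constant $M_0$. Let $\Sigma$ consist of the degrees $\ell\le M_0/t$ such that $\ell\le L^{-2}/t$ or $|a_\ell|\le L^{-2}e_\ell$. By (5), the projection $P_\Sigma$ has rank $O(L^{-2}t^{-D})$.

The operators $P_\Sigma\mathbf 1_{B(\theta_j,2t)}P_\Sigma$ are independent and positive semidefinite. Each has trace, and hence norm, $O(L^{-2})$. Their sum has mean $mV(2t)P_\Sigma$, and $mV(2t)=o(1)$.

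We apply the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). In dimension $n_0$, if the summands have norm at most $b_0$ and the mean of their sum has norm $v_0$, then the sum has norm at least $x>v_0$ with probability at most $n_0(ev_0/x)^{x/b_0}$. Take $x=1/2$ and a union bound over the $O(L)$ possible scales. With high probability,
$$\|P_\Sigma\varphi\|_2^2\le\tfrac12\|\varphi\|_2^2\quad\text{for every }\varphi\text{ supported on }\Omega_t.$$

Next consider degrees in $(M,2M]$ with $M\ge M_0/t$. Choose a dyadic scale $t'\asymp1/M$ with $2Mt'\le c_0$. By (4) and the maximality of $t$,
$$\|P_{(M,2M]}H_t\mu\|_2^2\lesssim(Mt)^{-2d}\|H_{t'}\mu\|_2^2\lesssim(Mt)^{-d}\|H_t\mu\|_2^2.$$
For large $M_0$, the degrees above $M_0/t$ thus carry at most a quarter of $\|H_t\mu\|_2^2$.

At least a quarter is therefore carried by degrees $\ell\le M_0/t$ outside $\Sigma$. On these, $a_\ell^2\gtrapprox(t/r)^d$, and the multiplier of $\Delta$ is $\tilde\Omega(1)$. Hence
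$$\|\Delta A\mu\|_2^2\gtrapprox(t/r)^d\|H_t\mu\|_2^2\asymp\sigma_1^2X^2,$$
which proves (21).

**Step 4: $Q$ must vary at scale $r$.** Let
$$\mathcal D^2=\langle Q,(I-S)Q\rangle\asymp\sum_\ell\min(1,\ell r)^2\|P_\ell Q\|_2^2.$$
We claim
$$Y\lessapprox\mathcal D.\tag{22}$$

Let $\Gamma$ be either $\Delta$ or $H_{t_0}\Delta$. It integrates against a signed measure of total mass zero and bounded total variation, supported within distance $O(t_0)$. Moving the center of $B(x,r)$ by $O(t_0)$ changes the cap by a set of mass $O(p\delta)$, and changes $Sf(x)$ by $O(r\delta)$. The uniform Bernstein bound thus gives
$$\|\Gamma Z\|_\infty\lessapprox\sigma_1,\qquad \|\Gamma K_fW\|_\infty\lessapprox r\sigma_1,\qquad \|K_fW\|_\infty\lessapprox rk^{-1/2}.\tag{23}$$
Smoothness gives $\|\Gamma f\|_2\lesssim t_0^d\le\alpha r\sigma_1$. By (6), (8) and (17), for $\varphi\in\{q,Q\}$,
$$\|\Gamma(\varphi Z)-\varphi\,\Gamma Z\|_2\lesssim\|Z\|_\infty\,t_0\|\nabla\varphi\|_2\lessapprox\sqrt\delta\,\sigma_1Y\le\alpha\sigma_1Y.\tag{24}$$

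Apply $\Delta$ to (19), and use (18), (20), (21), (23) and (24). This gives $X\lessapprox\|q\|_2+r+\alpha Y$. For large $C_1$ the last term can be absorbed, so
$$Y\lessapprox\|q\|_2+r.$$
Equation (19) also controls the low degrees of $q$:
$$\|P_{\le c_0/r}\,q\|_2\le2\|A\mu\|_2\lessapprox r^2+k^{-1/2}Y\lesssim\alpha Y.$$

Since $f$ is nonconstant, $P_{\ell_0}f\ne0$ for some fixed $\ell_0\ge1$. Keeping only this degree in $\mathcal D$ gives $r\lesssim\mathcal D+\|P_{\ell_0}q\|_2$. Keeping only the degrees above $c_0/r$ gives $\|P_{>c_0/r}\,q\|_2\lesssim\mathcal D+r$. Hence $Y\lessapprox\mathcal D+\alpha Y$, and (22) follows.

**Step 5: $Q$ cannot vary at scale $r$.** We finish by showing
$$\mathcal D\lessapprox\sqrt\alpha\,Y.\tag{25}$$
Since $Y>0$, this contradicts (22) when $C_1$ is large.

*Local residuals.* From now on $\Gamma=H_{t_0}\Delta$. For each point $z$, put
$$U_z=B(z,\alpha r),\qquad \mu^z=\mu_w-Q(z)\nu_m,\qquad G_z=\Gamma A\mu^z,$$
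$$\xi(z)^2=\frac1{\nu(U_z)}\int_{U_z}G_z^2\,d\nu,\qquad y(z)^2=\frac{mt_0^D}p\int_{B(z,2r)}(H_{t_0}\mu^z)^2\,d\nu.$$
We claim
$$\|\xi\|_2\lessapprox\alpha\sigma_1Y,\qquad \|y\|_2\lessapprox Y.\tag{26}$$

For the first bound, write $G_z=(\Gamma A\mu_w-Q\,\Gamma Z)+(Q-Q(z))\Gamma Z$. The first bracket has $L^2$ norm $\tilde O(\alpha\sigma_1Y)$ by (20), (24) and the bound on $\Gamma f$. The second term is handled by (6), (17) and (23).

For the second bound, write $\mu^z=\mu+(f-Sf(z)-q(z))\nu_m$. The first summand contributes $O(X)$ to $\|y\|_2$. Only $O(k)$ rows matter in the second, so by (9) it contributes $\tilde O(r+|q(z)|)$ to $y(z)$.

*Test functions.* Let $u_\theta=\Delta\mathbf 1_{B(\theta,r)}$ and $v_\theta=\Gamma\mathbf 1_{B(\theta,r)}$. Both are bounded functions of the distance to $\theta$. Both are supported on the shell of radii $r\pm O(t_0)$, which has mass $O(p\delta)$.

By (4) and (5), the multiplier of $\Gamma A$ has size at least a constant times $\delta^{d/2}$ on half of the degrees in $[c_0/(2t_0),c_0/t_0]$. Hence $\|v_\theta\|_2^2\asymp p\delta$. Define
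$$\omega_z(\theta)=\frac1{p\delta\alpha^{D-1}}\int_{U_z}v_\theta^2\,d\nu .$$
Then $0\le\omega_z\lesssim1$. Moreover, $\omega_z(\theta)\gtrsim1$ when $|\rho(z,\theta)-r|\le\alpha r/2$, and $\omega_z(\theta)=0$ when $|\rho(z,\theta)-r|>2\alpha r$.

For $z,z'$ at distance $r$, put
$$\phi(x)=\mathbf 1_{U_z}(x)\;m\int\omega_{z'}(\theta')\,v_{\theta'}(x)\,dW(\theta').$$
For $x\in U_z$, the integrand is supported on the intersection of two transversal shells, which has mass $O(p\delta\alpha)$. The uniform Bernstein bound gives $\|\phi\|_\infty\lessapprox\sqrt{k\delta\alpha}$. Consequently,
$$|\langle\phi,G_z\rangle|\lessapprox p\alpha^D\sqrt{k\delta\alpha}\;\xi(z).\tag{27}$$

*Near orthogonality.* We also have
$$\langle\phi,G_z\rangle=\frac1p\int\Phi\cdot H_{t_0}\mu^z\,d\nu,\qquad \Phi(\theta)=m\int\kappa(\theta,\theta')\,dW(\theta'),$$
where $\kappa(\theta,\theta')=\omega_{z'}(\theta')\int_{U_z}u_\theta v_{\theta'}\,d\nu$. This kernel vanishes for $\theta\notin B(z,2r)$, and satisfies
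$$|\kappa(\theta,\theta')|\lesssim p\delta\,\min\Big(1,\frac{t_0}{\rho(\theta,\theta')}\Big),\qquad m\int\kappa(\theta,\theta')^2\,d\nu(\theta')\lesssim(p\delta)^2\,k\delta^D.\tag{28}$$

The first bound is the mass of the intersection of the two shells. They are disjoint unless $\rho(\theta,\theta')\le3r$. On a sphere of radius about $r$ around $\theta$, membership in the second shell confines one coordinate of the direction to an interval of length $O(t_0/\rho(\theta,\theta'))$. That coordinate has bounded density because $D\ge3$.

For the second bound, note that $\kappa(\theta,\cdot)=\omega_{z'}\cdot p\,\Gamma A(\mathbf 1_{U_z}u_\theta)$, and that $\Gamma A$ has operator norm $O(\delta^{d/2})$ by (4).

Apply the uniform Bernstein bound to the part of $\Phi(\theta)$ with $\rho(\theta,\theta')>\Lambda t_0$. The $\nu$-part of the remainder is $O(p\delta\,k(\Lambda\delta)^D)=O(p\delta\Lambda^{-D})$. Therefore, simultaneously for all $z,z',\theta$,
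$$\Phi(\theta)=\sum_{j:\ \rho(\theta,\theta_j)\le\Lambda t_0}\kappa(\theta,\theta_j)+\tilde O(p\delta/\Lambda).\tag{29}$$

Call a row *isolated* if no other row lies within $2\Lambda t_0$ of it. With high probability, each cap of radius $3r$ contains $\tilde O(k\Lambda^{-2})$ nonisolated rows. To see this, fix a cap of radius $5r$ and reveal the rows in order. As long as the concentric cap of radius $6r$ holds $O(k)$ rows, the next row lands in the first cap and within $2\Lambda t_0$ of an earlier row with probability $O(p\Lambda^{-D})$. By a Chernoff bound, this happens $O(k\Lambda^{-D}+L)$ times. Each occurrence accounts for $O(L)$ nonisolated rows. A union bound over an $r$-net of centers gives the assertion.

If $\theta_j$ is isolated, then on $B(\theta_j,2t_0)$ the sum in (29) equals $\kappa(\theta,\theta_j)$, and $H_{t_0}\mu^z=m^{-1}(w_j-Q(z))H_{t_0}\delta_{\theta_j}$. Near a nonisolated row, the sum is $O(Lp\delta)$. So, apart from the terms of isolated rows, $\Phi$ has norm $\tilde O\big(p\delta\Lambda^{-1}(kt_0^D)^{1/2}\big)$ in $L^2(\Omega_{t_0}\cap B(z,2r))$.

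Using Cauchy–Schwarz and the identity $\int u_\theta\,(H_{t_0}\delta_{\theta_j})(\theta)\,d\nu(\theta)=v_{\theta_j}$, we obtain
$$\langle\phi,G_z\rangle=\frac{p\delta\alpha^{D-1}}k\sum_{j\text{ isolated}}\omega_z(\theta_j)\,\omega_{z'}(\theta_j)\,\big(w_j-Q(z)\big)+\tilde O\Big(\frac{p\delta}\Lambda\,y(z)\Big).\tag{30}$$

*Conclusion.* The product $\omega_z\omega_{z'}$ is bounded below on an intersection of two shells of mass comparable to $p\alpha^2$. By (7) and the count of nonisolated rows,
$$\sum_{j\text{ isolated}}\omega_z(\theta_j)\,\omega_{z'}(\theta_j)\gtrsim k\alpha^2.$$
Let $\bar w$ be the average of the $w_j$ over isolated rows, weighted by these products. Comparing (27) with (30) gives
$$|\bar w-Q(z)|\lessapprox\frac{\xi(z)}{\sqrt\alpha\,\sigma_1}+\alpha\,y(z).$$
The number $\bar w$ is symmetric in $z$ and $z'$. So the same bound holds with $z'$ in place of $z$, and the sum of the two bounds controls $|Q(z)-Q(z')|$.

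Square and average over all pairs at distance $r$. By (6) and (26), $2\mathcal D^2\lessapprox\alpha Y^2$, which is (25).

Hence, with high probability, $\mathcal E_{m,k}(f)>\varepsilon=\alpha^{2d+1}r\sigma$. ∎
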